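\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ke}{\kappa_{\mathrm e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\tg}{$\mathcal{TG}$}
\newcommand{\ir}{$\mathcal{IR}$}

\title{Rounding-Error Analysis of Multigrid $V$-Cycles\\
with Stochastic Rounding and Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

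\begin{abstract}
McCormick and Tamstorf showed that running a two-grid cycle with unit roundoff
$\eps$ adds $O(\kappa^{1/2}\eps)$ to its convergence factor, where $\kappa$ is
the condition number. This paper replaces $\kappa$ by an effective condition
number $\kappa_\lambda\le\kappa$ when each rounding has conditional bias at most
$\lambda\eps$. The theory covers Galerkin two-grid and $V$-cycles for sparse
symmetric positive definite systems, with exact matrix entries and stable
relaxation. It bounds the mean-square convergence rate of iterative refinement
with an exact outer loop. For quasi-uniform conforming discretizations of
elliptic equations of order $2m$ in dimension less than $4m$, with $n$ unknowns,
$\kappa_\lambda$ is of order $(\lambda+n^{-1/2})\kappa$. For symmetric cycles,
the resulting precision threshold is sharp within the rounding model for every
$\lambda\in[0,1]$. In particular, stochastic rounding asymptotically needs a
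quarter as many significand bits for second-order problems in three dimensions.
If residuals are also accumulated in wide registers and stored with error
feedback, then a finest-level precision independent of the mesh size suffices
for linear elements in three dimensions.
\end{abstract}

\section{Introduction and Notation}

The question studied here is how much precision a multigrid cycle needs in order
to approximate the solution $y\in\R^n$ of
\begin{equation}
Ay=r \label{ayr}
\end{equation}
for a sparse symmetric positive definite matrix $A$ with condition number
$\kappa$. The setting is that of McCormick and Tamstorf \cite{MT}. The vector $r$
is a residual supplied by iterative refinement (\ir), and a two-grid (\tg) cycle
with zero initial guess, one pre-relaxation, and one post-relaxation is run with
unit roundoff $\eps$. Theorem~1 of \cite{MT} shows that rounding adds
$O(\kappa^{1/2}\eps)$ to the energy convergence factor. That result builds on
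\cite{MBT,TBM}; see \cite{KMT} for block floating point and \cite{Vacek} for
smoothers run in a separate precision. For second-order elliptic equations, it
asks for one more bit each time the mesh size $h$ is halved. A bounded number of
bits per unknown is achieved in \cite{PanReif,Bauer} by giving up the nodal
representation in favor of a compact multilevel one.

The order $\kappa^{1/2}\eps$ cannot be improved for the energy error after a
single cycle, since rounding the exact solution can already create that much
error \cite[Remark~4.2]{MBT}. What decides the convergence of \ir, however, is
whether this loss compounds from cycle to cycle. We show that the answer depends
on the bias of the rounding. Suppose that each relative rounding error has
conditional mean of magnitude at most $\lambda\eps$, so that $\lambda=1$ allows
any rounding and $\lambda=0$ describes stochastic rounding. Scale $A$ so that
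$\|A\|=1$, where $\|\cdot\|$ is the Euclidean norm, and put
\begin{equation}
\kappa_\lambda=\min\bigl\{\kappa,\ \kappa_0+\lambda\|A^{-1}\|_F\bigr\},
\qquad \kappa_0=\|A^{-1}\circ A^{-1}\|^{1/2}. \label{klam}
\end{equation}
Here $\circ$ is the entrywise product and $\|\cdot\|_F$ the Frobenius norm.
Theorem~\ref{thm:tg} gives the estimate of \cite{MT} with $\kappa_\lambda$ in
place of $\kappa$, in a norm on random vectors that equals the energy norm on
deterministic ones. It bounds the mean-square and almost sure convergence rates
of \ir, and it extends to $V$-cycles with any number of levels. The cycle itself
is unchanged, and no elliptic regularity is assumed.

For quasi-uniform conforming discretizations of equations of order $2m$ in
dimension $D<4m$, we prove that $\kappa_\lambda$ is of order
$(\lambda+n^{-1/2})\kappa$. For symmetric cycles on these problems,
Theorem~\ref{thm:lower} shows that the rounding model permits mean-square
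divergence once $\kappa_\lambda^{1/2}\eps$ exceeds a constant. Going further
therefore requires a change in the computation, and Theorem~\ref{thm:tg} covers
one such change. The residuals formed before coarsening are accumulated in wide
registers, and the error made in storing each component is passed on to a
neighbor. For linear elements with Dirichlet conditions and a uniformly
convergent exact $V$-cycle, the following numbers of significand bits suffice on
the finest level, up to additive constants:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
 & $D=2$ & $D=3$\\ \hline
any rounding \cite{MT} & $\log_2(1/h)$ & $\log_2(1/h)$\\
stochastic rounding & $\frac12\log_2(1/h)$ & $\frac14\log_2(1/h)$\\
stochastic rounding with error feedback & $\frac12\log_2\log_2(1/h)$ & $O(1)$
\end{tabular}
\end{center}

The closest earlier work in method is that of Ainsworth and Glusa
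\cite{AG1,AG2} on hardware faults. They multiply the results of multigrid steps
by random diagonal matrices that are independent of the data and have scalar
mean, and they estimate second moments by means of Kronecker and entrywise
squares. For second-order problems with the smoothing and approximation
properties and $D<4$, they show that a fault rate $\varsigma$ adds
$O(\varsigma\,n^{(4-D)/(2D)})$ to the two-grid rate. This is the growth of
$\kappa_0$, so both that exponent and the use of second moments are due to them.
Their multilevel theorem concerns cycle index at least two, with exact
prolongation and sufficiently many smoothing steps. Rounding does not fit their
model: its errors depend on the data, their bias can vary between components, and
the error in a residual is relative to the operands and not to the result. The
new elements here are the algebraic bound for such errors, its dependence on the
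bias, the $V$-cycle estimate, the matching lower bound, and the analysis of error
feedback. Error feedback itself is the classical device of error diffusion and
sigma--delta quantization \cite{FS,DD}. Dimension-dependent gains from stochastic
rounding were found for the heat equation in \cite{CG}.

The algebraic assumptions are those of \cite{MT}, with strict inequalities
relaxed. The interpolation matrix $P\in\R^{n\times n_c}$ has full column rank,
and $A_c=P^tAP$ satisfies $\|A_c\|=1$. Pre- and post-relaxation use approximate
inverses $M$ and $N$ of $A$, and the coarse solver represents $B_cA_c^{-1}$,
where
\begin{equation}
\|I-MA\|_A\le1,\qquad \|I-NA\|_A\le1,\qquad \|I_c-B_c\|_{A_c}\le1
\label{assume}
\end{equation}
and $\|v\|_A=\|A^{1/2}v\|$. All matrix entries are exact. The normalizations of
$A$ and $P$ need not be carried out in the computation, because rescaling turns
any run of the cycle into a run with the same relative errors. The residual and
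update of the outer \ir\ loop, which use higher precision in practice, are taken
to be exact.

For a matrix $K$, let $m_K$ be the largest number of nonzeros in a row or column,
let $\psi_K$ be the largest absolute row or column sum, and let $|K|$ be the
matrix of absolute values. Inequalities between vectors are componentwise. Set
\[
m_K^+=(m_K+1)(1+\eps)^{m_K},\qquad \eta_M=\|M\|,\qquad \eta_N=\|A^{1/2}N\|.
\]
Since $\|A\|=1$, we have
\begin{equation}
\|v\|_A\le\|v\|\le\|v\|_{A^{-1}}. \label{scale}
\end{equation}
The norm of $A^{-1}\circ A^{-1}$ lies between its largest diagonal entry and its
largest row sum, so
\begin{equation}
1\le\max_i\,(A^{-1})_{ii}\le\kappa_0\le\kappa,\qquad
\max\{\kappa_0,\lambda\kappa\}\le\kappa_\lambda\le\kappa. \label{order}
\end{equation}
Write $\preceq$ for the positive semidefinite order. The Schur product theorem,
applied to $(Y-X)\circ(Y+X)$, gives
\begin{equation}
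0\preceq X\preceq Y\quad\Longrightarrow\quad 0\preceq X\circ X\preceq Y\circ Y.
\label{schur}
\end{equation}

Section~\ref{models} sets up the rounding models, and Section~\ref{cycle}
describes \tg. The main theorem is proved in Section~\ref{analysis} and applied
to $V$-cycles and elliptic equations in Section~\ref{vcycle}.
Section~\ref{lower} contains the lower bound and an example in which round to
nearest fails while stochastic rounding converges. Section~\ref{conclusion}
discusses the scope of the results.

\section{Rounding-Error Models}
\label{models}

Number the floating-point operations $t=1,2,\dots$ in a fixed order of execution.
Let $\F_t$ be the $\sigma$-algebra of everything known after operation $t$, with
the input measurable with respect to $\F_0$. An operation with exact result $z_t$
returns $z_t(1+\xi_t)$, where
\begin{equation}
|\xi_t|\le\eps<1,\qquad \bigl|\E[\xi_t\mid\F_{t-1}]\bigr|\le\lambda\eps,
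\qquad 0\le\lambda\le1. \label{model}
\end{equation}
Overflow and underflow are ignored, and no independence is assumed. For
$\lambda=1$, this is the standard model \cite{Higham}. Stochastic rounding to $p$
significand bits satisfies \eqref{model} with $\eps=2^{1-p}$ and $\lambda=0$
\cite{CHM}. The variant with only $q$ random bits \cite{EFFM} first truncates to
$p+q$ bits and then rounds without bias, so it has $\lambda=2^{-q}$.

We say that an error vector $\delta$ has \emph{envelope} $w$ if
\[
\delta_i=\sum_{t\in T_i}\zeta_t\xi_t,\qquad \sum_{t\in T_i}|\zeta_t|\le w_i,
\]
where the $T_i$ are fixed disjoint sets of operations and $\zeta_t$ is
$\F_{t-1}$-measurable. The basic computations have the following envelopes:
\begin{equation}
\fl(x):\ |x|,\qquad \fl(x\pm b):\ |x\pm b|,\qquad
\fl(Kx-b):\ m_K^+\bigl(|K|\,|x|+|b|\bigr). \label{env}
\end{equation}
To see the last one, note that the error in row $i$ is a signed sum of the local
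errors $z_t\xi_t$ in that row. The exact results of the multiplications have
total magnitude $(|K|\,|x|)_i$. There are at most $m_K$ additions, each with
exact result at most $(1+\eps)^{m_K}(|K|\,|x|+|b|)_i$ in magnitude. Fused or
exactly accumulated operations are included by setting some $\xi_t$ to zero.

In the \emph{plain mode}, the cycle is simply evaluated in this arithmetic. In
the \emph{feedback mode}, the three residuals formed before coarsening (lines 1,
3, and 4 of Algorithm~\ref{alg}) are treated differently. Fix a strictly lower
triangular matrix $H$. Let $z$ be the exact result of the line, and let
$w\ge|z|$ be the vector listed for it in \eqref{env}. For $i=1,2,\dots$, compute
\begin{equation}
\tilde z_i=z_i-(H\gamma)_i+f_i,\qquad \hat z_i=\fl(\tilde z_i),\qquad
\gamma_i=\hat z_i-\tilde z_i. \label{fb}
\end{equation}
The value $\tilde z_i$ is accumulated in a wide register, whose error is only
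assumed to satisfy $|f|\le\bar\eps\,(w+|H|\,|\gamma|)$. The rounding $\fl$ to low
precision obeys \eqref{model}. Its error $\gamma_i$ is exactly representable in
the wide format and is kept until the later components have absorbed it. The
stored result is $\hat z$. Throughout, the feedback mode includes the conditions
\begin{equation}
\lambda\le n^{-1/2},\qquad 4\eps\psi_H\le1,\qquad
\bar\eps\le(n\kappa)^{-1/2}\eps. \label{fbcond}
\end{equation}
Line 4 uses a matrix $H_c$ and the same conditions for the coarse level. Define
\[
\beta=\|A^{-1/2}(I-H)\|,\qquad
\kappa_H=\max\Bigl\{\max_i\,(A^{-1})_{ii},\ (1+4\beta)^2\Bigr\}.
\]

The two modes are analyzed together, using the following quantities:
\[
\begin{array}{llll}
\text{plain:} & \Phi(S)=(1-\lambda)\|S\|_F+\lambda\tr S, &
\omega=\min\{n^{1/4},\lambda^{-1/2}\}, & \ke(A)=\kappa_\lambda;\\[3pt]
\text{feedback:} & \Phi(S)=\|S\|, & \omega=n^{1/2}, & \ke(A)=\kappa_H.
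\end{array}
\]
For a square-integrable random vector $x$, put $\Sigma(x)=\E[xx^t]$ and
\[
\tn{x}^2=\Phi(\Sigma(x)),\qquad \tn{x}_*^2=\Phi(\diag\Sigma(x)),\qquad
\tn{x}_{A^{\pm1}}=\tn{A^{\pm1/2}x}.
\]
These are norms. Indeed, $\Phi$ is monotone, positively homogeneous, and
subadditive on positive semidefinite matrices, and the triangle inequality
follows by optimizing $s>0$ in
$\Sigma(x+z)\preceq(1+s)\Sigma(x)+(1+s^{-1})\Sigma(z)$. If $x$ is deterministic,
then $\tn{x}=\|x\|$. For a fixed matrix $K$ and $x$ of length at most $n$,
\begin{gather}
\tn{Kx}\le\|K\|\,\tn{x},\qquad \tn{\,|K|\,|x|\,}_*\le\psi_K\tn{x}_*, \label{n1}\\
\tn{x}_*^2\le\tn{x}^2\le\E\|x\|^2\le\omega^2\tn{x}_*^2. \label{n2}
\end{gather}
The first bound in \eqref{n1} follows from $\Phi(KSK^t)\le\|K\|^2\Phi(S)$. For the
second, use $(|K|\,|x|)_i^2\le\psi_K\sum_j|K_{ij}|x_j^2$ and the fact that $|K|$
has norm at most $\psi_K$ on $\ell^1$, $\ell^2$, and $\ell^\infty$. The bounds
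\eqref{n2} are the usual comparisons between the spectral norm, the Frobenius
norm, and the trace. Note also that $|x|\le w$ implies $\tn{x}_*\le\tn{w}_*$.

The next lemma, which applies equally to $A_c$, is the only point at which
conditioning enters the two-grid analysis.

\begin{lem}\label{lem}{\bf Local Errors.}
In either mode, every square-integrable $x$ and every error $\delta$ with
envelope $w$ satisfy
\begin{align}
\tn{x}_*&\le\ke(A)^{1/2}\,\tn{x}_A, \label{up}\\
\tn{\delta}&\le2\eps\,\tn{w}_*. \label{flat}
\end{align}
If $\delta$ has envelope $w$ in the plain mode, or if $\delta=\hat z-z$ is
produced by \eqref{fb} in the feedback mode, then
\begin{equation}
\tn{\delta}_{A^{-1}}\le2\,\ke(A)^{1/2}\eps\,\tn{w}_*. \label{down}
\end{equation}
\end{lem}

\begin{proof}
Let $\bar\xi_t=\E[\xi_t\mid\F_{t-1}]$, and split an error with envelope $w$ as
$\delta=\delta'+\delta''$, where $\delta''_i=\sum_{t\in T_i}\zeta_t\bar\xi_t$. The
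terms $\zeta_t(\xi_t-\bar\xi_t)$ that make up $\delta'$ are martingale
differences with second moments at most $\eps^2\E\zeta_t^2$. They are therefore
orthogonal, and
\begin{equation}
\Sigma(\delta')\text{ is diagonal},\qquad
\Sigma(\delta')\preceq\eps^2\diag\Sigma(w). \label{mart}
\end{equation}
Since $|\delta''|\le\lambda\eps w$, it follows from \eqref{n2} that
\begin{equation}
\tn{\delta''}\le\lambda\omega\eps\,\tn{w}_*. \label{bias}
\end{equation}
In both modes $\lambda\omega\le1$, which proves \eqref{flat}.

\emph{Plain mode.} For a diagonal matrix $W$ with diagonal $v\ge0$, we have
\begin{equation}
\|A^{-1/2}WA^{-1/2}\|_F^2=v^t(A^{-1}\circ A^{-1})v\le\kappa_0^2\|W\|_F^2.
\label{had}
\end{equation}
Also $\tr(A^{-1}W)\le\kappa_0\tr W$ by \eqref{order}, so
$\Phi(A^{-1/2}WA^{-1/2})\le\kappa_0\Phi(W)$. With \eqref{mart}, this gives
$\tn{\delta'}_{A^{-1}}\le\kappa_0^{1/2}\eps\tn{w}_*$. From \eqref{bias} and
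$\lambda\omega\le\lambda^{1/2}$, we get
$\tn{\delta''}_{A^{-1}}\le(\lambda\kappa)^{1/2}\eps\tn{w}_*$. Now \eqref{down}
follows from \eqref{order}.

For \eqref{up}, let $S=\Sigma(A^{1/2}x)$ and $W=\diag\Sigma(x)$. By \eqref{had},
\[
\|W\|_F^2=\tr(W\Sigma(x))=\tr(A^{-1/2}WA^{-1/2}S)\le\kappa_0\|W\|_F\|S\|_F,
\]
so $\|W\|_F\le\kappa_0\|S\|_F$. Moreover, $\tr W=\tr(A^{-1}S)$ is bounded both by
$\kappa\tr S$ and by $\|A^{-1}\|_F\|S\|_F$. The first bound gives
$\Phi(W)\le\kappa\Phi(S)$. The second, together with $\|S\|_F\le\Phi(S)$, gives
$\Phi(W)\le(\kappa_0+\lambda\|A^{-1}\|_F)\Phi(S)$.

\emph{Feedback mode.} With $S$ as above,
$\E x_i^2=(A^{-1/2}SA^{-1/2})_{ii}\le(A^{-1})_{ii}\|S\|$, which proves
\eqref{up}. For \eqref{down}, note that \eqref{fb} gives $\delta=(I-H)\gamma+f$.
Let $w'=w+|H|\,|\gamma|$. Then $|\tilde z|\le2w'$, so $\gamma$ has envelope
$2w'$ and $|\gamma|\le2\eps w'$. By \eqref{n1} and \eqref{fbcond},
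\[
\tn{w'}_*\le\tn{w}_*+2\eps\psi_H\tn{w'}_*\le\tn{w}_*+\tfrac12\tn{w'}_*,
\]
and hence $\tn{w'}_*\le2\tn{w}_*$. From \eqref{flat}, \eqref{n2}, and
\eqref{fbcond}, we conclude that
\[
\tn{\delta}_{A^{-1}}\le\beta\tn{\gamma}+\kappa^{1/2}\tn{f}
\le\bigl(4\beta\eps+(n\kappa)^{1/2}\bar\eps\bigr)\tn{w'}_*
\le2(1+4\beta)\eps\,\tn{w}_*. \qedhere
\]
\end{proof}

Relaxation is assumed to be stable in the following sense. For every
square-integrable input $z$ determined by earlier operations, the errors in the
computed products $Mz$ and $Nz$ satisfy
\begin{equation}
\tn{\delta_M}\le\alpha_M\eps\,\tn{z},\qquad \tn{\delta_N}\le\alpha_N\eps\,\tn{z}.
\label{mest}
\end{equation}
In the plain mode with $\lambda=1$, this follows from the corresponding
assumption in \cite{MT}. In general, it holds for the usual smoothers. If $M$ is
applied as a sparse matrix, as in Jacobi relaxation, then \eqref{env},
\eqref{n1}, and \eqref{flat} give $\alpha_M=2m_M^+\psi_M$. Suppose instead that
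$M=L^{-1}$ is applied by triangular substitution, as in Gauss--Seidel relaxation.
The computed $\hat x$ satisfies $L\hat x=z+\delta$, where $\delta$ has envelope
$m_L^+(|L|\,|\hat x|+|z|)$. The argument is that for \eqref{env}, with one
addition replaced by the division, whose $\zeta_t$ is the computed numerator.
Therefore
\[
\tn{\hat x-Mz}\le2\eps m_L^+\eta_M\bigl((1+\psi_L\eta_M)\tn{z}
+\psi_L\tn{\hat x-Mz}\bigr),
\]
and $\alpha_M=4m_L^+\eta_M(1+\psi_L\eta_M)$ is admissible when
$4\eps m_L^+\eta_M\psi_L\le1$. By \eqref{n1} and \eqref{flat}, bounds of the form
\eqref{mest} are preserved under a fixed number of compositions and sums, which
covers multiple sweeps.

\section{Two-Grid Cycle}
\label{cycle}

Algorithm~\ref{alg} is the cycle of \cite{MT}, with the same line numbers. Every
line except the coarse solve is subject to the errors described in
Section~\ref{models}.

\begin{algorithm}[ht]
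\caption{Two-grid cycle (\tg)}
\label{alg}
\begin{algorithmic}[1]
\State $r\leftarrow r$ \Comment{store the input in low precision}
\State $y_\mu\leftarrow Mr$ \Comment{pre-relaxation}
\State $r_\mu\leftarrow Ay_\mu-r$
\State $r_c\leftarrow P^tr_\mu$ \Comment{restriction}
\State $d_c\leftarrow B_cA_c^{-1}r_c$ \Comment{coarse solve}
\State $d\leftarrow Pd_c$ \Comment{interpolation}
\State $y_\nu\leftarrow y_\mu-d$
\State $r_\nu\leftarrow Ay_\nu-r$
\State $r_N\leftarrow Nr_\nu$
\State $y\leftarrow y_\nu-r_N$ \Comment{post-relaxation; return $y$}
\end{algorithmic}
\end{algorithm}

To allow recursion, the coarse solver may also commit an error. For every
square-integrable input $z$ determined by earlier operations, it is assumed to
return
\begin{equation}
B_cA_c^{-1}z+\delta,\qquad \tn{\delta}_{A_c}\le\theta_c\,\tn{z}_{A_c^{-1}}.
\label{coarse}
\end{equation}
The case treated in \cite{MT} is $\theta_c=0$.

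We need a few facts about exact arithmetic. Let $Z=PB_cA_c^{-1}$ and
$T=I-ZP^tA$. The exact cycle returns $y=Br$, where
\[
I-BA=(I-NA)\,T\,(I-MA),
\]
and its convergence factor is $\rho_{tg}^*=\|I-BA\|_A$. The matrix
$A^{1/2}PA_c^{-1/2}$ has orthonormal columns, and $\Pi=PA_c^{-1}P^tA$ is the
energy-orthogonal projection onto the range of $P$. By \eqref{assume},
\[
\|Tv\|_A^2=\|(I-\Pi)v\|_A^2+\|(I_c-B_c)A_c^{-1}P^tAv\|_{A_c}^2
\le\|(I-\Pi)v\|_A^2+\|\Pi v\|_A^2=\|v\|_A^2.
\]
Thus $\rho_{tg}^*\le1$. Since also $\|B_c\|_{A_c}\le2$, we have
\begin{equation}
\begin{gathered}
\|Tv\|_A\le\|v\|_A,\qquad \|Pv_c\|_A=\|v_c\|_{A_c},\qquad
\|P^tv\|_{A_c^{-1}}\le\|v\|_{A^{-1}},\\
\|Zv_c\|_A\le2\|v_c\|_{A_c^{-1}},\qquad \|Bv\|_A\le2\|v\|_{A^{-1}}.
\end{gathered}
\label{exact}
\end{equation}
By \eqref{n1}, the bounds \eqref{assume}, \eqref{scale}, and \eqref{exact} remain
true for random vectors, with $\tn{\cdot}$ in place of $\|\cdot\|$.

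\section{Finite Precision Two-Grid Theory}
\label{analysis}

The estimate is expressed in terms of
\[
\tau=\eps\,\max\{\ke(A),\ke(A_c)\}^{1/2}\ \ge\ \eps
\]
and the sum $C=\sum_{k\ne5}C_k$ of the following constants, indexed by line:
\begin{align*}
C_1&=C_7=C_{10}=4, & C_2&=\alpha_M, & C_3&=4m_A^+\bigl(1+\psi_A(1+\eta_M)\bigr),\\
C_4&=C_6=4m_P^+\psi_P, & C_9&=\alpha_N, & C_8&=2m_A^+(1+\eta_N)(1+2\psi_A).
\end{align*}

\begin{thm}\label{thm:tg}{\bf Two-Grid Error Estimate.}
Assume \eqref{assume}, \eqref{model}, \eqref{mest}, and \eqref{coarse}, and let
$r$ be square integrable and $\F_0$-measurable. In the plain mode, or in the
feedback mode under \eqref{fbcond}, one \tg\ cycle applied to \eqref{ayr} returns
$Br+\delta_y$, where
\begin{equation}
\tn{\delta_y}_A\le\delta_{\rho_{tg}}\tn{A^{-1}r}_A,\qquad
\delta_{\rho_{tg}}=(1+\theta_c)e^{C\tau}-1. \label{main}
\end{equation}
Consequently,
\begin{equation}
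\tn{Br+\delta_y-A^{-1}r}_A\le\rho_{tg}\tn{A^{-1}r}_A,\qquad
\rho_{tg}=\rho_{tg}^*+\delta_{\rho_{tg}}. \label{conv}
\end{equation}
\end{thm}

\begin{proof}
Hats denote computed vectors. Let $\delta_k$ be the local error of line $k$, that
is, its computed result minus its exact result for the computed inputs. Put
$\hat x=A^{-1}\hat r$. Substitution gives
\begin{align}
\hat y_\mu-\hat x&=-(I-MA)\hat x+\delta_2, \label{i1}\\
\hat y_\mu-\hat d-\hat x&=T(\hat y_\mu-\hat x)-ZP^t\delta_3-Z\delta_4-P\delta_5-\delta_6,
\label{i2}\\
\hat y_\nu-\hat r_N-\hat x&=(I-NA)(\hat y_\nu-\hat x)-N\delta_8-\delta_9. \label{i3}
\end{align}
Combining these identities yields
\begin{equation}
\begin{split}
\delta_y=B\delta_1&+(I-NA)\bigl(T\delta_2-ZP^t\delta_3-Z\delta_4-P\delta_5
-\delta_6+\delta_7\bigr)\\
&-N\delta_8-\delta_9+\delta_{10}.
\end{split}
\label{total}
\end{equation}
We go through the lines in order and attach to each a number $a_k$ that bounds
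its contribution to \eqref{total}. Set $s_0=\tn{r}_{A^{-1}}$ and
$s_k=s_{k-1}+a_k$. The bounds \eqref{assume}, \eqref{scale}, \eqref{n1},
\eqref{n2}, and \eqref{exact} and the envelopes \eqref{env} are used throughout.

\begin{itemize}
\item Line 1. $a_1=2\tn{\delta_1}_{A^{-1}}$. From \eqref{down}:
\[
a_1\le4\tau\tn{r}_*\le C_1\tau s_0,\qquad
\tn{\hat r}\le\tn{\hat r}_{A^{-1}}=\tn{\hat x}_A\le s_1.
\]

\item Line 2. $a_2=\tn{\delta_2}$. From \eqref{mest} and \eqref{i1}:
\[
a_2\le C_2\tau s_1,\qquad
\tn{\hat y_\mu}\le\eta_Ms_1+a_2\le(1+\eta_M)s_2,\qquad
\tn{\hat y_\mu-\hat x}_A\le s_2.
\]

\item Line 3. $a_3=2\tn{\delta_3}_{A^{-1}}$. From \eqref{down} and
$\hat r_\mu=A(\hat y_\mu-\hat x)+\delta_3$:
\[
a_3\le4\tau m_A^+\bigl(\psi_A\tn{\hat y_\mu}_*+\tn{\hat r}_*\bigr)\le C_3\tau s_2,
\qquad \tn{\hat r_\mu}_{A^{-1}}\le s_3.
\]

\item Line 4. $a_4=2\tn{\delta_4}_{A_c^{-1}}$. From \eqref{down} for $A_c$:
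\[
a_4\le4\tau m_P^+\psi_P\tn{\hat r_\mu}_*\le C_4\tau s_3,\qquad
\tn{\hat r_c}_{A_c^{-1}}\le s_4.
\]

\item Line 5. $a_5=\tn{\delta_5}_{A_c}$. From \eqref{coarse}:
\[
a_5\le\theta_cs_4,\qquad \tn{\hat d_c}_{A_c}\le2s_4+a_5\le2s_5.
\]

\item Line 6. $a_6=\tn{\delta_6}$. From \eqref{flat}, \eqref{up} for $A_c$, and
\eqref{i2}:
\[
a_6\le2\eps m_P^+\psi_P\tn{\hat d_c}_*\le C_6\tau s_5,\qquad
\tn{\hat y_\mu-\hat d-\hat x}_A\le s_2+a_3+a_4+a_5+a_6=s_6.
\]

\item Line 7. $a_7=\tn{\delta_7}$. From \eqref{flat} and \eqref{up}:
\[
a_7\le2\tau\tn{\hat y_\mu-\hat d}_A\le C_7\tau s_6,\qquad
\tn{\hat y_\nu-\hat x}_A\le s_7,\qquad \tn{\hat y_\nu}_A\le2s_7.
\]

\item Line 8. $a_8=(1+\eta_N)\tn{\delta_8}$. From \eqref{flat}, \eqref{up}, and
$\hat r_\nu=A(\hat y_\nu-\hat x)+\delta_8$:
\[
a_8\le2\eps m_A^+(1+\eta_N)\bigl(\psi_A\tn{\hat y_\nu}_*+\tn{\hat r}_*\bigr)
\le C_8\tau s_7,\qquad \tn{\hat r_\nu}\le s_8.
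\]

\item Line 9. $a_9=\tn{\delta_9}$. From \eqref{mest} and \eqref{i3}:
\[
a_9\le C_9\tau s_8,\qquad
\tn{\hat y_\nu-\hat r_N-\hat x}_A\le s_7+a_8+a_9=s_9.
\]

\item Line 10. $a_{10}=\tn{\delta_{10}}$. From \eqref{flat} and \eqref{up}:
\[
a_{10}\le2\tau\tn{\hat y_\nu-\hat r_N}_A\le C_{10}\tau s_9,\qquad
\tn{\hat y-\hat x}_A\le s_{10}.
\]
\end{itemize}
By \eqref{total}, $\tn{\delta_y}_A\le a_1+\dots+a_{10}=s_{10}-s_0$. The list shows
that
\[
s_{10}\le(1+\theta_c)\prod_{k\ne5}(1+C_k\tau)\,s_0\le(1+\theta_c)e^{C\tau}s_0.
\]
This proves \eqref{main}, and \eqref{conv} follows from the triangle inequality.
\end{proof}

\begin{rem}
If $\theta_c=0$ and $C\tau\le1$, then $\delta_{\rho_{tg}}\le2C\tau$. For
deterministic input and rounding, take the plain mode with $\lambda=1$. Then
$\tn{\cdot}_A$ is the energy norm and $\ke(A)=\kappa$. Since
$\psi_K\le m_K^{1/2}\|K\|$ and $\eta_N\le\|N\|_A$, this recovers
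\cite[Theorem~1]{MT} up to the values of the constants.

At the other extreme, take the plain mode with $\lambda=0$. Suppose that the
whole cycle consists of additions, subtractions, and multiplications or
divisions by constants, all obeying \eqref{model}. Then
$\delta_y=\sum_tz_t\xi_tg_t$ with fixed vectors $g_t$, so
$\E[\delta_y\mid\F_0]=0$. The second-moment matrices of $\delta_y$ and
$Br-A^{-1}r$ therefore add, and \eqref{conv} holds with the smaller factor
$((\rho_{tg}^*)^2+\delta_{\rho_{tg}}^2)^{1/2}$.
\end{rem}

\begin{rem}\label{sweeps}
Further pre-relaxation sweeps can be absorbed into $M$. Further post-relaxation
sweeps repeat lines 8--10. The bound after line 10 has the same form as the one
after line 7, so each repetition only adds $C_8+C_9+C_{10}$ to $C$.
\end{rem}

\section{$V$-Cycles and Elliptic Equations}
\label{vcycle}

Consider a Galerkin hierarchy $A_0,\dots,A_\ell=A$. On each level $j\ge1$, the
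$V$-cycle runs Algorithm~\ref{alg} with unit roundoff $\eps_j$, using the cycle
on level $j-1$ for line 5. Multiple sweeps are allowed as in
Remark~\ref{sweeps}. All levels use the same mode and the same $\lambda$. Their
smoothers satisfy \eqref{assume} and \eqref{mest}, and the solver on level $0$
satisfies \eqref{assume} and \eqref{coarse} with a constant $\theta_0$. Write
$C^{(j)}$ and $\tau_j$ for the parameters of Section~\ref{analysis} on level $j$.
Let $B$ now be the matrix of the exact $V$-cycle, and put
\[
\rho^*=\|I-BA\|_A,\qquad
\delta_\rho=(1+\theta_0)\exp\Bigl(\sum_{j=1}^\ell C^{(j)}\tau_j\Bigr)-1,\qquad
\rho=\rho^*+\delta_\rho.
\]
The errors in \ir\ obey $e_{k+1}=e_k-\hat y$, where $\hat y$ is the computed
result of the cycle for $r=Ae_k$.

\begin{cor}\label{cor:v}{\bf $V$-Cycle Error Estimate.}
Under these assumptions, every deterministic initial error $e_0$ leads to
\begin{equation}
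\tn{e_k}_A\le\rho^k\|e_0\|_A,\qquad
\bigl(\E\|e_k\|_A^2\bigr)^{1/2}\le
\Bigl((\rho^*)^k+\omega\bigl(\rho^k-(\rho^*)^k\bigr)\Bigr)\|e_0\|_A,
\label{irbound}
\end{equation}
and $\limsup_k\|e_k\|_A^{1/k}\le\rho$ almost surely.
\end{cor}

\begin{proof}
By Section~\ref{cycle} and induction, the exact cycle on each level has
convergence factor at most $1$, as \eqref{assume} requires of the next coarse
solver. Also, \eqref{main} on one level is \eqref{coarse} for the next finer one.
Hence \eqref{main} holds on level $\ell$ with the constant $\delta_\rho$. Applying
\eqref{conv} to each \ir\ step gives the first bound.

Let $\delta_y^{(i)}$ be the error of the cycle in step $i$. Then
\[
e_k=(I-BA)^ke_0-\sum_{i=0}^{k-1}(I-BA)^{k-1-i}\delta_y^{(i)}.
\]
In the norm $\tn{\cdot}_A$, the sum is at most
$\sum_i(\rho^*)^{k-1-i}\delta_\rho\rho^i\|e_0\|_A=(\rho^k-(\rho^*)^k)\|e_0\|_A$.
The second bound now follows from \eqref{n2}. Finally, for each $\varrho>\rho$,
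the series $\sum_k\varrho^{-2k}\|e_k\|_A^2$ has finite expectation and so
converges almost surely.
\end{proof}

We next evaluate $\ke$ for finite elements. Let $\Omega\subset\R^D$ be a bounded
Lipschitz domain, and let $\phi_1,\dots,\phi_n\in H^m(\Omega)$ be the basis for
mesh size $h\le1$. Let $\tilde A$ be the stiffness matrix of a symmetric form
$a$, and put $A=\tilde A/\|\tilde A\|$. The symbols $\lesssim$ and $\asymp$ hide
constants independent of $h$ and $\lambda$. We assume the following standard
properties of quasi-uniform conforming discretizations:
\begin{itemize}
\item[(E1)] $\|v\|_{H^m(\Omega)}^2\lesssim a(v,v)$ on the span of the $\phi_i$.
\item[(E2)] $n\asymp h^{-D}$, $\kappa\asymp h^{-2m}$, and
$\|\tilde A\|\asymp\tilde A_{ii}\asymp h^{D-2m}$ for all $i$.
\item[(E3)] There are functions $\chi_i$ biorthogonal to the $\phi_i$ in
$L^2(\Omega)$, with $|\chi_i|\lesssim h^{-D}$, whose supports have measure
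$\lesssim h^D$ and bounded overlap.
\end{itemize}
The coefficients need not be smooth, and $\Omega$ need not be convex.

For the feedback mode, we take $m=1$ and continuous piecewise linear elements on
a quasi-uniform simplicial mesh, with a homogeneous Dirichlet condition on at
least part of the boundary. Number the free nodes by decreasing graph distance
from the Dirichlet nodes, and give each free node $i$ a neighbor $\pi(i)$ that is
one edge closer to them. Set $H_{\pi(i),i}=1$ when $\pi(i)$ is free, and let all
other entries of $H$ vanish. Each rounding error is then handed to a single
neighbor, and $\psi_H\lesssim1$.

\begin{prop}\label{prop:pde}{\bf Effective Condition Numbers.}
Assume \textup{(E1)--(E3)}.
\begin{itemize}
\item[(a)] If $D<4m$, then
$\kappa_\lambda\asymp\max\{\kappa_0,\lambda\kappa\}\asymp(\lambda+n^{-1/2})\kappa$.
\item[(b)] For linear elements with $H$ as above, $\kappa_H\lesssim1$ if $D\ge3$,
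and $\kappa_H\lesssim1+\log(1/h)$ if $D=2$.
\end{itemize}
\end{prop}

\begin{proof}
Extend the $\chi_i$ by zero to $\R^D$, and let $g_i=(1-\Delta)^{-m}\chi_i$. Then
$G_{ij}=\int g_i\chi_j$ is the Gram matrix of the $\chi_i$ in $H^{-m}(\R^D)$. A
bounded Lipschitz domain admits a bounded extension from $H^m(\Omega)$ to
$H^m(\R^D)$ \cite[Chapter~VI]{Stein}. Hence, by (E1), all $b,x\in\R^n$ satisfy
\[
b^tx=\int_\Omega\Bigl(\sum_ib_i\chi_i\Bigr)\Bigl(\sum_jx_j\phi_j\Bigr)
\lesssim(b^tGb)^{1/2}(x^t\tilde Ax)^{1/2}.
\]
Taking $x=\tilde A^{-1}b$ and using (E2), we obtain a constant $c_1$ such that
\begin{equation}
A^{-1}\preceq c_1h^{D-2m}G. \label{gram}
\end{equation}
By (E3), $\|\chi_i\|_{L^2}^2\lesssim h^{-D}$ and $\|\chi_i\|_{L^1}\lesssim1$. In
particular, the Fourier transforms of the $\chi_i$ are uniformly bounded.

(a) The Cauchy--Schwarz inequality, bounded overlap, and $D<4m$ give
\[
\sum_jG_{ij}^2\lesssim h^{-D}\|g_i\|_{L^2}^2
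\lesssim h^{-D}\int_{\R^D}(1+|\sigma|^2)^{-2m}\,d\sigma\lesssim h^{-D}.
\]
Thus $\|G\circ G\|\lesssim h^{-D}$ and $\|G\|_F\lesssim h^{-D}$. By \eqref{gram}
and \eqref{schur},
\[
\kappa_0\lesssim h^{D/2-2m}\asymp n^{-1/2}\kappa,\qquad
\|A^{-1}\|_F\lesssim h^{-2m}\asymp\kappa.
\]
Conversely, testing $A^{-1}\circ A^{-1}$ with the constant vector gives
$\kappa_0^2\ge\|A^{-1}\|_F^2/n\ge\kappa^2/n$. The claim follows from \eqref{klam}
and \eqref{order}.

(b) Splitting the Fourier integral at $|\sigma|=1/h$ and using \eqref{gram}, we get
\[
(A^{-1})_{ii}\lesssim h^{D-2}G_{ii}\lesssim
h^{D-2}\Bigl(\int_{|\sigma|\le1/h}\frac{d\sigma}{1+|\sigma|^2}
+h^2\|\chi_i\|_{L^2}^2\Bigr).
\]
This is $\lesssim1$ for $D\ge3$ and $\lesssim1+\log(1/h)$ for $D=2$. Next, extend
$x\in\R^n$ by zero to the Dirichlet nodes, and let $v=\sum_ix_i\phi_i$. The edges
$\{i,\pi(i)\}$ are distinct, so
\[
\|(I-H)^tx\|^2=\sum_i(x_i-x_{\pi(i)})^2\lesssim h^{2-D}\|\nabla v\|_{L^2}^2
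\lesssim\|x\|_A^2.
\]
Hence $\beta=\|(I-H)^tA^{-1/2}\|\lesssim1$.
\end{proof}

\begin{cor}\label{cor:pde}{\bf Sufficient Precision.}
In Corollary~\ref{cor:v}, let the levels satisfy \textup{(E1)--(E3)} uniformly,
with $h_j=2^{-j}h_0$. Suppose that $\theta_0=0$, that $C^{(j)}\lesssim1$, and that
$\rho^*\le\rho_0<1$. There is a constant $c>0$, independent of $\ell$ and
$\lambda$, such that $\rho\le(1+\rho_0)/2$ in each of the following cases.
\begin{itemize}
\item[(a)] The mode is plain, $D<4m$, and all levels use
$\eps_j=\eps\le c\,\bigl((\lambda+n^{-1/2})\kappa\bigr)^{-1/2}$.
\item[(b)] The mode is feedback, the elements and $H$ are as in
Proposition~\ref{prop:pde}(b), \eqref{fbcond} holds on all levels, and
$\eps_j=2^{j-\ell}\eps$. Here $\eps\le c$ if $D\ge3$, and $\eps\le c\,\ell^{-1/2}$
if $D=2$.
\end{itemize}
\end{cor}

\begin{proof}
In case (a), $\tau_j\lesssim\eps(\lambda^{1/2}h_j^{-m}+h_j^{D/4-m})$. Both terms
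grow geometrically with $j$, so $\sum_j\tau_j\lesssim c$. In case (b),
$\tau_j\lesssim2^{j-\ell}c$, and again $\sum_j\tau_j\lesssim c$. A sufficiently
small $c$ gives $\delta_\rho\le(1-\rho_0)/2$.
\end{proof}

\begin{rem}
For stochastic rounding with $p$ significand bits and $q$ random bits, case (a)
reads
\[
p\ge\tfrac12\log_2\kappa-\tfrac12\min\bigl\{q,\tfrac12\log_2n\bigr\}+O(1).
\]
Thus two random bits replace one stored bit until $q=\frac12\log_2n$. In this
case $\omega\delta_\rho\lesssim\kappa^{1/2}\eps$, so the factor in the second
bound of \eqref{irbound} is $(\rho^*)^k+O(\kappa^{1/2}\eps)\,k\rho^{k-1}$. The
loss $\kappa^{1/2}\eps$ may now be large, but it is incurred once and is not
raised to the power $k$. In case (b), each coarser level uses one more bit, a
pattern called regressive precision in \cite{Bauer}. The conditions
\eqref{fbcond} are then met with $O(\log n)$ random bits per rounding and
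registers that are $O(\log n)$ bits wider than the storage format.
\end{rem}

\section{Lower Bounds}
\label{lower}

The next theorem concerns the plain mode and a symmetric matrix $B$. Symmetry
holds, for example, when $N=M^t$ on all levels and the coarsest solve is exact.
Only the input and output of the cycle are perturbed, so wide registers alone do
not avoid the conclusion.

\begin{thm}\label{thm:lower}{\bf Necessary Precision.}
Let $A$ be symmetric positive definite with $\|A\|=1$, and put
$a_{\min}=\min_iA_{ii}$. Suppose that $B$ is symmetric, that
$\rho^*=\|I-BA\|_A<1$, and that $Ae_0$ has no zero component. For every
$\lambda\in[0,1]$ and $\eps\in(0,1)$, there are errors satisfying \eqref{model},
and vanishing outside lines 1 and 10 of the finest level, for which the \ir\
errors satisfy
\[
\liminf_{k\to\infty}\bigl(\E\|e_k\|_A^2\bigr)^{1/(2k)}\ge
a_{\min}(1-\rho^*)\max\{\kappa_0,\lambda\kappa\}\,\eps^2.
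\]
\end{thm}

\begin{proof}
The hypotheses give $B\succeq(1-\rho^*)A^{-1}$. Let $\xi$ and $\xi'$ be the
vectors of relative errors in lines 1 and 10. One \ir\ step maps the residual $r$
to
\[
r'=r-A(z+\xi'\circ z),\qquad z=B(r+\xi\circ r).
\]
Let the components of $\xi'$ be fresh independent variables, equal to $\pm\eps$
with equal probability. Averaging over $\xi_i'$ alone shows that
\begin{equation}
\E|r_i'|\ge a_{\min}\eps\,\E|z_i|,\qquad
\E(r_i')^2\ge a_{\min}^2\eps^2\,\E z_i^2. \label{out}
\end{equation}
We use two choices of $\xi$, one for each term in the maximum.

First let $\xi$ also consist of fresh independent signs times $\eps$. Then
$\E z_i^2\ge\eps^2\sum_jB_{ij}^2\,\E r_j^2$. The symmetric nonnegative matrix
$B\circ B$ has an eigenvector $v\ge0$ with eigenvalue $\|B\circ B\|$, and
$\|B\circ B\|\ge(1-\rho^*)^2\kappa_0^2$ by \eqref{schur}. With \eqref{out}, this
yields
\[
\sum_iv_i\,\E(r_i')^2\ge\bigl(a_{\min}(1-\rho^*)\kappa_0\eps^2\bigr)^2
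\sum_iv_i\,\E r_i^2.
\]

Next let $v$ be an eigenvector of $B$ with eigenvalue
$\|B\|\ge(1-\rho^*)\kappa$. Choose
$\xi_i=\lambda\eps\sgn(v_ir_i)\sgn(v^tr)$, with $\sgn0=1$. This satisfies
\eqref{model}, and
\[
\sum_i|v_iz_i|\ge|v^tz|=\|B\|\Bigl(|v^tr|+\lambda\eps\sum_i|v_ir_i|\Bigr).
\]
With \eqref{out}, this yields
\[
\sum_i|v_i|\,\E|r_i'|\ge a_{\min}(1-\rho^*)\lambda\kappa\eps^2\sum_i|v_i|\,\E|r_i|.
\]
In both cases the weighted sum is initially positive. After $k$ steps, it is at
most a constant times $\E\|e_k\|_A^2$ in the first case and
$(\E\|e_k\|_A^2)^{1/2}$ in the second. Iterating the inequalities proves the
claim.
\end{proof}

For the problems of Corollary~\ref{cor:pde}(a), we have $a_{\min}\asymp1$, so the
lower bound is of order $(\lambda+n^{-1/2})\kappa\eps^2$. For symmetric cycles,
the condition in that corollary is therefore necessary, up to the value of $c$,
for mean-square convergence under all errors allowed by \eqref{model}.

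Theorem~\ref{thm:lower} is a statement about the model. The following example
shows that the gap between the rounding modes also occurs in actual binary
arithmetic. Let the significand have $p\ge5$ bits, and put $u=2^{-p}$ and
$n=2^p$. Let $A$ be the unscaled circulant matrix with stencil
\[
[\,6u^2,\ -3,\ 6,\ -3,\ 6u^2\,],
\]
and let $P$ be periodic linear interpolation from the even points. Take $M=I/8$,
$N=I/16$, and $B_c=\frac98I_c$. Line 5 is exact, and each component of every
other line is evaluated exactly and then rounded once.

\begin{prop}{\bf Round to Nearest versus Stochastic Rounding.}
In this example, $\kappa=1+u^{-2}$. With round to nearest, there is an $e_0\ne0$
for which \ir\ gives $e_k=(-1)^ke_0$. With stochastic rounding in the same
format, \eqref{conv} holds with $\rho_{tg}\le(7/8)^{1/2}+O(2^{-p/4})$, so \ir\
converges almost surely from every $e_0$ when $p$ is large.
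\end{prop}

\begin{proof}
The eigenvalues of $A$ are $12\bigl(u^2+s^2(1-8u^2(1-s^2))\bigr)$, where
$s=\sin(\pi k/n)$ and $-n/2<k\le n/2$. They are at least $6(u^2+s^2)$ and range
from $12u^2$ to $12(1+u^2)\le13$. This gives the value of $\kappa$ and also
\eqref{assume}.

\emph{Round to nearest.} Let $\one$ be the constant vector and $v_i=(-1)^i$. Then
\begin{gather*}
A\one=12u^2\one,\qquad Av=12(1+u^2)v,\qquad A_c\one=24u^2\one,\\
P\one=\one,\qquad P^t\one=2\cdot\one,\qquad P^tv=0.
\end{gather*}
The spacing of the floating-point numbers is $2u$ near $\frac32$, $16u^2$ near
$\pm12u$, and $8u^2$ near $\pm6u$. For $e_0=\frac34\one+uv$ and $r=Ae_0$, the cycle
runs as follows, with no ties:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l}
\text{line} & \text{exact result} & \text{stored result}\\ \hline
1 & 9u^2\one+(12u+12u^3)v & 16u^2\one+12uv\\
2 & 2u^2\one+\frac32uv & \text{same}\\
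3 & (24u^4-16u^2)\one+(6u+18u^3)v & -16u^2\one+6uv\\
4 & -32u^2\one & \text{same}\\
5,\,6 & -\frac32\one & \text{same}\\
7 & (\frac32+2u^2)\one+\frac32uv & \frac32\one+2uv\\
8 & 2u^2\one+(12u+24u^3)v & 12uv\\
9 & \frac34uv & \text{same}\\
10 & \frac32\one+\frac54uv & \frac32\one+2uv
\end{array}
\]
The output is $2e_0$, so $e_1=-e_0$. Rounding commutes with a change of sign, and
hence $e_k=(-1)^ke_0$.

\emph{Stochastic rounding.} We first bound $\rho_{tg}^*$. Let $\Pi x=0$, and let
$x_c$ consist of the even components of $x$. Then
\[
\|x-Px_c\|^2\le\tfrac12\sum_i(x_{i+1}-x_i)^2\le\tfrac13\|x\|_A^2.
\]
Since $\|x\|_A^2=(Ax)^t(x-Px_c)$, it follows that $\|Ax\|^2\ge3\|x\|_A^2$.
Therefore
\[
\|(I-MA)x\|_A^2\le\|x\|_A^2-\bigl(\tfrac14-\tfrac{13}{64}\bigr)\|Ax\|^2
\le\tfrac{55}{64}\|x\|_A^2.
\]
Taking energy adjoints gives $\|(I-\Pi)(I-MA)\|_A^2\le\frac{55}{64}$. Because
$T=(I-\Pi)-\frac18\Pi$, we obtain
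$(\rho_{tg}^*)^2\le\frac{55}{64}+\frac1{64}=\frac78$.

The matrix $A^{-1}\circ A^{-1}$ is circulant and nonnegative, so its norm is its
row sum $n^{-1}\tr A^{-2}$. Since $|s|\ge2|k|u$, the normalized matrix has
\[
\kappa_0^2=\|A\|^2n^{-1}\tr A^{-2}\lesssim u\sum_k\bigl(u^2(1+k^2)\bigr)^{-2}
\lesssim u^{-3}.
\]
The same bound holds for the circulant matrix $A_c$. Indeed,
$\|x_c\|^2\le\|Px_c\|^2\le2\|x_c\|^2$, so $\|A_c\|\le2\|A\|$, and
$\tr A_c^{-2}\le\tr A^{-2}$ by the minimax principle. With $\eps=2u$ and
$\lambda=0$, we get $\tau\lesssim u^{1/4}$. The constant $C$ is bounded
independently of $p$, so Theorem~\ref{thm:tg} and Corollary~\ref{cor:v} complete
the proof.
\end{proof}

\section{Conclusion}
\label{conclusion}

The theory in \cite{MT,MBT,TBM} ties the precision of a multigrid cycle to
$\kappa^{1/2}\eps$. Theorem~\ref{thm:tg} contains that estimate as the case of
unrestricted bias and replaces $\kappa$ by $\kappa_\lambda$ when the bias is
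smaller. For the elliptic problems of Corollary~\ref{cor:pde}(a) and symmetric
cycles, Theorem~\ref{thm:lower} shows that this determines the precision
threshold in the model for every $\lambda$. With error feedback and sufficiently
small bias, the same proof gives a mesh-independent precision on the finest
level for linear elements in three dimensions.

These results concern the rate of repeated cycles. The factor $\omega$ in
\eqref{irbound} can cost $O(\log n)$ additional cycles, so no claim is made about
full multigrid with a fixed number of cycles per level. Quantization of the
matrices, studied in \cite{TBM}, and rounding in the outer loop, studied in
\cite{MBT}, are not treated here. We also have not shown that stochastic rounding
in a particular format attains the lower bound of Theorem~\ref{thm:lower}, or
that the logarithm in the two-dimensional feedback estimate is necessary.

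\end{document}
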